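\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ata}{(A^\top A)^{-1}}
\newcommand{\xe}{x_\epsilon}
\newcommand{\re}{r_\epsilon}
\newcommand{\Ge}{G_\epsilon}
\DeclareMathOperator{\sym}{sym}

\title{On the condition number of $A^\top Ax=A^\top b+c$:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a real matrix $A$ of full column rank, Calandra, Gratton, Riccietti and Vasseur found a closed formula for the condition number of $A^\top Ax=A^\top b+c$, with the data $(A,b,c)$ measured in the Frobenius norm and the solution in the Euclidean norm. We give a short, self-contained proof of their formula. It rests on two observations: a perturbation of $A$ can be traded exactly for a perturbation of $b$ and $c$, and a row and a column of a matrix share a single entry. No expansion of the perturbed normal equations, Kronecker product or formula for the adjoint of the derivative is needed. The same argument covers weighted norms, and it corrects the companion formula stated in their preprint for a least squares approximation of the system.
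\end{abstract}

\noindent\textbf{Key words.} Structured condition number, extended normal equations, augmented system, least squares.

\smallskip
\noindent\textbf{AMS subject classifications.} 15A12, 65F20, 65F35.

\section{Introduction}

Let $A\in\R^{m\times n}$ have rank $n$, and let $b\in\R^m$ and $c\in\R^n$. This note concerns the sensitivity of the solution of
\begin{equation}\label{base}
A^\top Ax=A^\top b+c.
\end{equation}
With the residual $r=b-Ax$ as a second unknown, \eqref{base} becomes the augmented system
\begin{equation}\label{augmented}
r+Ax=b,\qquad A^\top r=-c.
\end{equation}
Such systems occur in exact penalty methods and in multilevel Levenberg--Marquardt methods \cite[\S2]{cgrv}. Good algorithms work with $A$ and never form $A^\top A$, so the relevant perturbations are those of $A$, $b$ and $c$.

For least squares problems, where $c=0$ is held fixed, the condition number in a weighted Frobenius norm is due to Gratton \cite{gratton}. The formula for \eqref{base} is due to Calandra, Gratton, Riccietti and Vasseur \cite[Theorem~3.3]{cgrv}, and their forward error estimates are built on it.

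We know of two routes to formulas of this kind. Both start by differentiating the solution with respect to the data. The first writes the Jacobian $X$ with Kronecker products and a vec-permutation matrix, and then multiplies out $XX^\top$. Li and Wang \cite[Theorem~3.2]{lw} treat indefinite least squares in this way, and their formula already has the shape of \eqref{conditioning} below; see also Wang, Li and Yang \cite[Theorem~3.3]{wly}. The second route applies the adjoint of the derivative to a test vector and evaluates the norm of the resulting matrix, which has rank at most two. The proof in \cite{cgrv} does this entry by entry, starting from a Kronecker form of the Jacobian. Adjoints were used earlier by Grcar \cite{grcar} for least squares, and by Diao and Zhou \cite[Lemma~4]{dz}, who obtain the adjoint for indefinite least squares from trace identities.

\paragraph{Contributions}
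We prove \cite[Theorem~3.3]{cgrv}, under its original hypotheses, without either calculation. We keep the derivative as a product $KT$, where $K$ is the solution operator of \eqref{base} and
\[
T(E,f,g)=(f-Ex,\ g+E^\top r).
\]
Two distinct components of $T$ have at most one variable in common, so $TT^\top$ can be read off. Its blocks give the terms of the formula.

The ingredients are classical. Identity \eqref{exact} below is a form of the usual perturbation identity for the augmented system; see Bj\"orck \cite[\S1.4]{bjorck} and Higham \cite[Ch.~20]{higham}. Viewing the residual of a structured system as a linear function of the perturbation is standard in backward error analysis \cite{hh,sun}. The relation $\|X\|^2=\|XX^\top\|$ is used as in \cite{lw,wly}. The simplification consists in forming the Gram matrix of the sparse factor $T$ alone, before $K$ mixes its components.

\paragraph{Structure}
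Section~\ref{sec_cond} contains the theorem and its complete proof. Section~\ref{sec_further} applies the argument to weighted norms and to the least squares approximation introduced in \cite{cgrv}. Section~\ref{sec_conc} concludes.

\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean norm and the spectral norm, $I_k$ for the identity of order $k$, and $\sym(B)=\frac12(B+B^\top)$. The pseudoinverse of $A$ is $A^\dagger=\ata A^\top$, so that $A^\dagger(A^\dagger)^\top=\ata$. A triple $(E,f,g)\in\R^{m\times n}\times\R^m\times\R^n$ has Frobenius norm
\[
\|[E,f,g]\|_F=\Big(\sum_{i,j}E_{ij}^2+\sum_i f_i^2+\sum_j g_j^2\Big)^{1/2}.
\]
We identify a linear map on such triples with its matrix in the orthonormal coordinates $E_{ij},f_i,g_j$. Its operator norm is then the spectral norm of that matrix.

\section{Conditioning of the problem}\label{sec_cond}

In this section we recall the notion of condition number \cite{rice} and prove the formula. The solution of \eqref{base} is
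\[
F(A,b,c)=K(A)\begin{bmatrix}b\\c\end{bmatrix},
\qquad
K(A)=\begin{bmatrix}A^\dagger&\ata\end{bmatrix}.
\]
The maps $K$ and $F$ are rational, hence smooth, on the open set where $A$ has rank $n$.

\begin{definition}\label{def_cond}
The \emph{absolute condition number} of \eqref{base} is the operator norm $\|F'(A,b,c)\|$, for the Frobenius norm on the data and the Euclidean norm on the solution.
\end{definition}

\begin{theorem}[Calandra, Gratton, Riccietti and Vasseur]\label{teo_main}
Let $A$ have full column rank, let $x$ solve \eqref{base}, and let $r=b-Ax$. Then $\|F'(A,b,c)\|=\|\bar M\|^{1/2}$, where
\begin{equation}\label{conditioning}
\bar M=(1+\|r\|^2)(A^\top A)^{-2}+(1+\|x\|^2)\ata-2\sym\big(A^\dagger rx^\top\ata\big).
\end{equation}
\end{theorem}

\begin{proof}
The pair $(r,x)$ still satisfies \eqref{augmented} when the data are replaced by $(A+E,\,b+Ex,\,c-E^\top r)$. Hence $x=F(A+E,\,b+Ex,\,c-E^\top r)$ for all small $E$. Since $F$ is linear in $(b,c)$,
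\begin{equation}\label{exact}
F(A+E,b+f,c+g)-x=K(A+E)\,T(E,f,g),
\qquad
T(E,f,g)=\begin{bmatrix}f-Ex\\ g+E^\top r\end{bmatrix}.
\end{equation}
As $T$ is linear and $K$ is continuous, $F'(A,b,c)=K(A)T$.

The rows of $T$ are the coefficient vectors of the linear forms
\[
f_i-\sum_{j}x_jE_{ij}\quad(1\le i\le m),
\qquad\qquad
g_j+\sum_{i}r_iE_{ij}\quad(1\le j\le n).
\]
Distinct forms in the same family share no variable. The $i$th form of the first family and the $j$th form of the second share only $E_{ij}$, with coefficients $-x_j$ and $r_i$. The inner products of the rows are therefore
\begin{equation}\label{gram}
TT^\top=\begin{bmatrix}(1+\|x\|^2)I_m&-rx^\top\\ -xr^\top&(1+\|r\|^2)I_n\end{bmatrix}.
\end{equation}
Multiplying \eqref{gram} by $K(A)=[\,A^\dagger\ \ \ata\,]$ on the left and by $K(A)^\top$ on the right gives \eqref{conditioning}. Thus $\|K(A)T\|^2=\|K(A)TT^\top K(A)^\top\|=\|\bar M\|$.
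\end{proof}

The proof accounts for each term of \eqref{conditioning}. The rows of $E$ act as a perturbation of $b$, which gives the factor $1+\|x\|^2$. The columns of $E$ act as a perturbation of $c$, which gives the factor $1+\|r\|^2$. The last term comes from the entries where they cross.

\begin{remark}
The proof in \cite{cgrv} can itself be shortened by dropping the Kronecker form and finding the adjoint with traces, as in \cite{dz}. This is the shortest alternative known to us. One must still linearize the normal equations, show that the adjoint sends $y$ to $(rz^\top-Azx^\top,Az,z)$ with $z=\ata y$, expand the squared norm of this triple, and identify the matrix of the resulting quadratic form in $y$. Above, the derivative comes from one substitution in \eqref{augmented}, and every off-diagonal entry of \eqref{gram} is zero or a single product. The only sums to evaluate are those that define $\|x\|^2$ and $\|r\|^2$.
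\end{remark}

\section{Two further applications}\label{sec_further}

In this section we obtain two related formulas by changing some columns of $T$. Neither is needed for Theorem~\ref{teo_main}. The matrix $A$ still has full column rank.

\subsection{Weighted norms}

Let $\alpha,\beta,\gamma>0$, and measure perturbations by $\|[\alpha E,\beta f,\gamma g]\|_F$. The orthonormal coordinates are now $\alpha E_{ij}$, $\beta f_i$ and $\gamma g_j$, so the corresponding columns of $T$ are divided by $\alpha$, $\beta$ and $\gamma$. Reading off \eqref{gram} again, we find that the squared condition number is the spectral norm of
\[
\Big(\frac1{\gamma^2}+\frac{\|r\|^2}{\alpha^2}\Big)(A^\top A)^{-2}
+\Big(\frac1{\beta^2}+\frac{\|x\|^2}{\alpha^2}\Big)\ata
-\frac2{\alpha^2}\sym\big(A^\dagger rx^\top\ata\big).
\]
Holding $c$ fixed deletes the columns belonging to $g$, and with them the term $1/\gamma^2$. If also $c=0$, then $A^\dagger r=0$, and we recover Gratton's least squares condition number \cite{gratton},
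\[
\|A^\dagger\|\Big(\frac{\|A^\dagger\|^2\|r\|^2+\|x\|^2}{\alpha^2}+\frac1{\beta^2}\Big)^{1/2}.
\]

\subsection{The least squares approximation}

For $\epsilon>0$, the method CGLS$\epsilon$ of \cite[\S5.1]{cgrv} replaces \eqref{base} by
\[
\min_x\left\|\begin{bmatrix}A\\ \epsilon c^\top\end{bmatrix}x-\begin{bmatrix}b\\ 1/\epsilon\end{bmatrix}\right\|.
\]
The solution is the smooth function of the data
\[
\xe=F_\epsilon(A,b,c)=\Ge^{-1}(A^\top b+c),\qquad \Ge=A^\top A+\epsilon^2cc^\top.
\]

\begin{theorem}\label{teo_eps}
Let $A$ have full column rank and fix $\epsilon>0$. Put $\re=b-A\xe$ and $N=(1-\epsilon^2c^\top\xe)I_n-\epsilon^2c\,\xe^\top$. For the norms of Definition~\ref{def_cond}, $\|F_\epsilon'(A,b,c)\|=\|\bar M_\epsilon\|^{1/2}$, where
\begin{equation}\label{conditioning_eps}
\bar M_\epsilon=\Ge^{-1}\Big(NN^\top+\|\re\|^2I_n+(1+\|\xe\|^2)A^\top A-2\sym(A^\top\re\xe^\top)\Big)\Ge^{-1}.
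\end{equation}
\end{theorem}

\begin{proof}
Differentiating $A^\top(b-A\xe)+(1-\epsilon^2c^\top\xe)c=0$ in the direction $(E,f,g)$ gives
\[
F_\epsilon'(A,b,c)(E,f,g)=K_\epsilon\begin{bmatrix}f-E\xe\\ Ng+E^\top\re\end{bmatrix},
\qquad
K_\epsilon=\Ge^{-1}\begin{bmatrix}A^\top&I_n\end{bmatrix}.
\]
The second factor is the map $T$ for the pair $(\re,\xe)$, with $g$ replaced by $Ng$. The columns belonging to $g$ therefore contribute $NN^\top$ instead of $I_n$ to the lower right block of \eqref{gram}, and the other contributions keep their form. Multiplying by $K_\epsilon$ on the left and by $K_\epsilon^\top$ on the right gives \eqref{conditioning_eps}.
\end{proof}

\begin{remark}
The formula stated in \cite[Theorem~5.1]{cgrv} has $(1-2\epsilon c^\top\xe)^2I_n$ in place of $NN^\top$, and is not correct in general. Take $m=n=1$ and $\epsilon=1/2$, so that
\[
F_\epsilon(A,b,c)=\frac{Ab+c}{A^2+c^2/4}.
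\]
At $(A,b,c)=(1,0,1)$ the gradient is $\frac4{25}(-8,5,3)$. Its norm is $\frac4{25}\sqrt{98}$, in agreement with \eqref{conditioning_eps}, whereas the formula in \cite{cgrv} gives $\frac4{25}\sqrt{90}$. This does not affect Theorem~\ref{teo_main}, and both versions of $\bar M_\epsilon$ tend to $\bar M$ as $\epsilon\to0$.
\end{remark}

\section{Conclusions}\label{sec_conc}

For $A$ of full column rank, we have derived the Frobenius norm condition number of \eqref{base} from the augmented system. In summary:
\begin{itemize}
\item The derivative of the solution is the solution operator composed with the sparse map $T$.
\item The Gram matrix of $T$ is determined by how rows and columns of a matrix meet, and it yields the formula of \cite{cgrv} in one block multiplication.
\item Changing columns of $T$ gives the formulas for weighted norms and for the least squares approximation.
\end{itemize}

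\end{document}
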